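# Unique Steady States and MPCC-LICQ for a Class of Ideal Multicomponent Distillation Columns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence results for mathematical programs with complementarity constraints (MPCCs) often assume MPCC-LICQ. For distillation models, this condition depends on nonsingularity of the column equations. We study ideal columns with constant molar overflow, no side draws, and a fixed order of volatility over the boiling range. We prove that the steady state exists, is unique, and has a nonsingular Jacobian in two cases. The first allows any number of components, provided that all feeds have the same composition and that either the relative volatilities are constant or the vapor pressures have Clausius–Clapeyron form. The second allows arbitrary feeds and arbitrary increasing vapor pressures for up to three components. The number of trays and the distribution of feed and reflux are unrestricted. In both cases, MPCC-LICQ for tray optimization reduces to a condition on the vanishing liquid flows, which is automatic for Gaussian stream distributions. Two four-component examples with tray-dependent equilibrium data show that neither the condition on the feeds nor the condition on the temperature dependence can simply be dropped.

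## 1 Introduction

We consider a column with $N$ equilibrium trays, numbered upward from the reboiler, that separates $m\ge2$ components. Its steady states are the solutions $(x,y,T)$ of

$$L_{i+1}x_{i+1,j}+V_{i-1}y_{i-1,j}+F_iz_{ij}+R_iy_{Nj}=L_ix_{ij}+V_iy_{ij}, \tag{1a}$$
$$y_{ij}=K_{ij}(T_i)\,x_{ij}, \tag{1b}$$
$$\sum_j y_{ij}=\sum_j x_{ij}, \tag{1c}$$

for trays $i=1,\dots,N$ and components $j=1,\dots,m$. Here $x_{ij}$ and $y_{ij}$ are liquid and vapor mole fractions, and $T_i$ is the temperature. Tray $i$ receives a feed $F_i$ with mole fractions $z_{ij}$. The vapor from tray $N$ is condensed and divided into the distillate $D$ and reflux streams $R_i$. The liquid and vapor flows satisfy

$$V_0=L_{N+1}=0,\qquad V_N=D+\sum_iR_i,\qquad L_{i+1}+V_{i-1}+F_i+R_i=L_i+V_i, \tag{2}$$

with $D,L_1,V_1,\dots,V_N>0$ and $F_i,R_i,L_i\ge0$. A tray with $L_i=0$ is called dry. Except in Section 3.2, the flows are prescribed, as they are under constant molar overflow. They may vary from tray to tray in any way that satisfies (2).

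Wang and Biegler [17] develop smoothing methods for MPCCs and apply them to the optimization of tray numbers and feed locations. Their convergence theorems assume MPCC-LICQ. For the columns, regularity is inferred from solver diagnostics at the computed solutions. Behind this lies a classical question in distillation theory: does an ideal multicomponent column have exactly one steady state, and can its Jacobian be singular? Uniqueness has been known for binary mixtures since the 1960s [12]. To our knowledge, the multicomponent, multitray case has remained open, even for constant relative volatilities.

This paper answers the question for the standard ideal model. For mixtures with a fixed order of volatility, we obtain the following results.

- System (1) has exactly one solution, and its Jacobian is nonsingular (Theorems 3.1 and 3.2). This holds for any $m$ with one feed composition and constant relative volatilities or Clausius–Clapeyron vapor pressures. It holds for $m\le3$ with arbitrary feeds and arbitrary increasing vapor pressures.
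- With one feed composition, constant relative volatilities and no dry trays, steady states obey a comparison principle. This extends uniqueness to heat balances with unequal latent heats and no sensible heat, for the specifications in Corollary 3.4.
- In the two cases of the first item, MPCC-LICQ holds exactly when the vanishing liquid flows have independent gradients with respect to the design variables (Theorem 3.5).

After the preliminaries and a review of earlier work, Section 2 derives an ordering of the component flows and a maximum principle. Section 3 applies them to the column and to the MPCC. Section 4 constructs the examples with multiple steady states.

### 1.1 Preliminaries

For an ideal mixture, Raoult's law gives $K_{ij}(T)=P_j(T)/\bar P_i$, with vapor pressures $P_j$ and prescribed tray pressures $\bar P_i$. We use only the following properties.

**Assumption 1.1.** *For each tray there is an open interval $I_i$ on which the functions $K_{ij}$ are continuously differentiable and*
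$$K_{i1}\ge K_{i2}\ge\dots\ge K_{im}>0,\qquad h_{ij}:=\frac{\mathrm d\log K_{ij}}{\mathrm dT}>0 .$$

Steady states are understood to have $T_i\in I_i$. No sign restriction is placed on $x$ or $y$. The next assumption says that $I_i$ contains the boiling range.

**Assumption 1.2.** *There are $T_i^-\le T_i^+$ in $I_i$ with $K_{i1}(T_i^-)\le1\le K_{im}(T_i^+)$.*

**Assumption 1.3.** *One of the following holds.*

- *(A) All feeds have the same composition, $z_{ij}=z_j>0$, and $h_{ij}(T)=b_j\,g_i(T)$ for some constants $b_j>0$ and positive functions $g_i$.*
- *(B) $m\le3$.*

The factorization in (A) covers two standard models.

- Constant relative volatilities, $K_{ij}(T)=\alpha_{ij}k_i(T)$. Here $b_j=1$.
- Vapor pressures $\log P_j(T)=a_j-b_j/(T+c)$ with a common $c$. Here $g_i(T)=(T+c)^{-2}$, and $c=0$ is the Clausius–Clapeyron equation.

**Definition 1.4.** *A steady state is regular if the square Jacobian of (1) with respect to $(x,y,T)$ is nonsingular there.*

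Now consider an MPCC with equality constraints and pairs $0\le G_i\perp H_i\ge0$. MPCC-LICQ holds at a feasible point if the gradients of the equality constraints and of all vanishing $G_i$ and $H_i$ are linearly independent. A pair is biactive if $G_i=H_i=0$. The notions of C-stationarity and strong stationarity [13] differ only in sign conditions on the multipliers of biactive pairs. Define
$$\Phi_i^\epsilon=\tfrac12\Big(G_i+H_i-\sqrt{(G_i-H_i)^2+\epsilon^2}\Big).$$

**Theorem 1.5.** *([17, Theorems 3.3 and 3.4]) Let the problem functions be smooth. Replace the pairs either by $\Phi^\epsilon_i+p_i=0$, with $p_i\in[0,\epsilon/2]$ set by the Bounding Algorithm of [17], or by $-\epsilon/2\le\Phi_i^\epsilon\le0$. If KKT points of these problems converge, as $\epsilon\to0$, to a point where MPCC-LICQ holds, then this point is C-stationary.*

### 1.2 Previous Work on Steady State Multiplicity

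Rosenbrock [12] proves uniqueness for binary columns with constant molar flows. Doherty and Perkins [5] establish uniqueness and stability for homogeneous binary columns and treat the multicomponent case with a single stage. Lucia [10] analyzes single-stage flash processes with other specifications. Sridhar and Lucia obtain uniqueness for binary columns with energy balances under certain specifications [15], and for multicomponent cascades with prescribed temperature and pressure profiles [16]. In (1) the temperatures are unknown. With prescribed temperatures, (1a)–(1b) would be linear.

Multiple steady states are known outside the present setting. Jacobsen and Skogestad [7] find them in ideal binary columns when flows are specified on a mass basis, or when an energy balance is combined with specified reflux and boilup. Bekiaris et al. [1] find them for ternary azeotropic mixtures with constant molar overflow. Cavalcanti and Barton [3] find continua of steady states in a nonsmooth model with dry and vaporless trays.

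The optimization model with distributed streams and complementarity constraints is developed in [2, 9, 11]. Scholtes and Stöhr [14] show that MPCC-LICQ is generic, but this does not decide whether it holds for a given structured model.

We borrow two classical tools. The product formulas in Lemma 2.1 are of the kind used in tray-to-tray calculations [6]. The comparison of weighted means in Lemma 2.2 is a likelihood ratio argument from total positivity [8]. The main new step is Proposition 2.3, which applies a maximum principle first across the components and then across the trays.

## 2 Structure of the Column Equations

### 2.1 Component Flows

Define the component flows and absorption factors
$$v_{ij}=V_iy_{ij},\qquad l_{ij}=L_ix_{ij},\qquad d_j=Dy_{Nj},\qquad A_{ij}=\frac{L_i}{V_iK_{ij}} .$$
Then (1b) gives $l_{ij}=A_{ij}v_{ij}$. Under Assumption 1.1, $A_{ij}$ is nondecreasing in $j$. For $i=0,\dots,N$, let
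$$\gamma_i=1+\frac1D\sum_{k\le i}R_k,\qquad \varphi_{ij}=\frac1{\gamma_i}\sum_{k>i}F_kz_{kj},\qquad \varphi_i=\sum_j\varphi_{ij}.$$
Both $\varphi_{ij}$ and $\varphi_i$ are nonincreasing in $i$. Summing the balances over the trays above $i$ shows that (1a) is equivalent to

$$v_{ij}-l_{i+1,j}=\gamma_i(d_j-\varphi_{ij}),\qquad i=0,\dots,N, \tag{3}$$

where $v_{0j}=l_{N+1,j}=0$. In the same way, (2) gives

$$V_i-L_{i+1}=\gamma_i(D-\varphi_i),\qquad i=0,\dots,N. \tag{4}$$

Let $n\ge1$ be the largest index with $L_1,\dots,L_n>0$, so that $L_{n+1}=0$. For $0\le i\le n$, set
$$\Pi_{0j}=1,\qquad \Pi_{ij}=A_{1j}A_{2j}\cdots A_{ij}>0 .$$

**Lemma 2.1.** *The following statements hold.*

1. *For fixed positive $K_{ij}$, the linear system (1a)–(1b) has a unique solution, and it is nonnegative. It satisfies*
$$d_j=\frac{\sum_{k=0}^n\gamma_k\Pi_{kj}\varphi_{kj}}{\sum_{k=0}^n\gamma_k\Pi_{kj}}, \tag{5}$$
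$$\Pi_{ij}v_{ij}=\sum_{k=i}^n\gamma_k\Pi_{kj}(d_j-\varphi_{kj})=\sum_{k=0}^{i-1}\gamma_k\Pi_{kj}(\varphi_{kj}-d_j),\qquad 0\le i\le n. \tag{6}$$
2. *Every steady state has $\sum_jx_{ij}=\sum_jy_{ij}=1$. Every null vector $(\delta x,\delta y,\delta T)$ of the Jacobian of (1) has $\sum_j\delta x_{ij}=\sum_j\delta y_{ij}=0$.*

*Proof.* For Item 1, multiply (3) by $\Pi_{ij}$ to obtain
$$\Pi_{ij}v_{ij}-\Pi_{i+1,j}v_{i+1,j}=\gamma_i\Pi_{ij}(d_j-\varphi_{ij}),\quad i<n,\qquad v_{nj}=\gamma_n(d_j-\varphi_{nj}).$$
Together with $v_{0j}=0$, these equations are equivalent to (5) and (6). The flows with $i>n$ are then determined by (3), starting from $i=N$. Finally, $y_{ij}=v_{ij}/V_i$ and $x_{ij}=y_{ij}/K_{ij}$.

For $i\le n$, the first sum in (6) is nonnegative if $d_j\ge\varphi_{ij}$, and the second is nonnegative otherwise. For $i>n$, we have $d_j\ge\varphi_{nj}\ge\varphi_{ij}$ from (5), so (3) gives $v_{ij}\ge0$ by downward induction.

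For Item 2, let $\sigma_i$ be the common value in (1c). Summing (1a) over $j$ shows that $x_i=y_i=\sigma_i$ solves (1a)–(1b) for a single component with $K_i=z_i=1$. By (2), so does the constant $1$. Hence $\sigma_i=1$ by Item 1. The sums formed from a null vector solve the corresponding homogeneous system, and therefore vanish. □

With one feed composition, the ratio of the two passing streams is ordered by volatility at every level of the column.

**Lemma 2.2.** *Let Assumption 1.1 hold, and let $z_{ij}=z_j>0$. At a steady state, $v_{ij}>0$ for $1\le i\le n$. Moreover, for $1\le i<n$, the ratio $l_{i+1,j}/v_{ij}$ is nondecreasing in $j$.*

*Proof.* Here $\varphi_{kj}=z_j\varphi_k$. By (5), $\rho_j=d_j/z_j$ is a mean of $\varphi_0,\dots,\varphi_n$ with positive weights. Equation (4) gives $\varphi_0>D>\varphi_n$, so $\rho_j>\varphi_n$. Hence the first sum in (6) is positive if $\rho_j\ge\varphi_i$. If $\rho_j<\varphi_i$ and $i\ge1$, the second sum is positive. This proves $v_{ij}>0$.

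Fix $j<j'$. The ratio $c_k=\Pi_{kj'}/\Pi_{kj}$ is nondecreasing in $k$. If $k_0$ is the first index with $\rho_j\ge\varphi_{k_0}$, then $(c_k-c_{k_0})(\rho_j-\varphi_k)\ge0$ for all $k$. Consequently,
$$\sum_{k=0}^n\gamma_k\Pi_{kj'}(\rho_j-\varphi_k)\ \ge\ c_{k_0}\sum_{k=0}^n\gamma_k\Pi_{kj}(\rho_j-\varphi_k)=0,$$
which means that $\rho_j\ge\rho_{j'}$.

Let $J_{ij}=v_{ij}-l_{i+1,j}=z_j\gamma_i(\rho_j-\varphi_i)$. It remains to show that $J_{ij}/v_{ij}\ge J_{ij'}/v_{ij'}$. There are three cases.

- If $\rho_j\ge\varphi_i\ge\rho_{j'}$, then $J_{ij}\ge0\ge J_{ij'}$.

- If $\rho_j\ge\rho_{j'}>\varphi_i$, both net flows are positive, and (6) gives
$$\frac{v_{ij}}{J_{ij}}=\sum_{k=i}^n\frac{\gamma_k\Pi_{kj}}{\gamma_i\Pi_{ij}}\Big(1+\frac{\varphi_i-\varphi_k}{\rho_j-\varphi_i}\Big).$$
Both factors in each term are positive, and neither decreases when $j$ is replaced by $j'$.

- If $\varphi_i>\rho_j\ge\rho_{j'}$, both net flows are negative, and (6) gives
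$$\frac{v_{ij}}{-J_{ij}}=\sum_{k=0}^{i-1}\frac{\gamma_k\Pi_{kj}}{\gamma_i\Pi_{ij}}\Big(1+\frac{\varphi_k-\varphi_i}{\varphi_i-\rho_j}\Big).$$
Both factors in each term are positive, and neither increases when $j$ is replaced by $j'$.

The required inequality follows in each case. □

### 2.2 A Maximum Principle

We now study the linear recursion

$$\xi_{i-1,j}=A_{ij}(\xi_{ij}-w_{ij}\theta_i)+\gamma_{i-1}\eta_j\quad(1\le i\le n),\qquad \xi_{0j}=0,\qquad \xi_{nj}=\gamma_n\eta_j . \tag{7}$$

In the applications, $\xi$ is a change in the vapor flows, $\eta$ a change in the distillate flows, and $\theta$ a change in the temperatures.

**Proposition 2.3.** *Let $A_{ij}$, $w_{ij}$ and $\gamma_i$ be any positive numbers such that*

1. *$A_{ij}$ is nondecreasing in $j$, for $1\le i\le n$;*
2. *$A_{i+1,j}w_{i+1,j}/w_{ij}$ is nondecreasing in $j$, for $1\le i<n$.*

*Suppose that $(\xi,\eta,\theta)$ satisfies (7) and that $\sum_j\xi_{ij}\le0$ for all $i$. Then*
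$$Y_p:=\sum_{j\le p}\eta_j\le0,\qquad p=1,\dots,m.$$
*In particular, $\eta=0$ if $\sum_j\xi_{ij}=0$ for all $i$.*

*Proof.* Set $u_{ij}=\Pi_{ij}w_{ij}$. Multiplying (7) by $\Pi_{i-1,j}$ and summing from either end gives two expressions for $\xi_{ij}$, both valid for $0\le i\le n$:

$$\xi_{ij}=U_{ij}\eta_j-\frac1{\Pi_{ij}}\sum_{k>i}u_{kj}\theta_k,\qquad U_{ij}=\sum_{k=i}^n\gamma_k\frac{\Pi_{kj}}{\Pi_{ij}}, \tag{8a}$$
$$\xi_{ij}=-W_{ij}\eta_j+\frac1{\Pi_{ij}}\sum_{k\le i}u_{kj}\theta_k,\qquad W_{ij}=\sum_{k=0}^{i-1}\gamma_k\frac{\Pi_{kj}}{\Pi_{ij}}. \tag{8b}$$

By Condition 1, $U_{ij}$ is positive and nondecreasing in $j$, while $W_{ij}$ is nonnegative and nonincreasing in $j$.

Assume that the claim is false. Put $Y_0=0$ and choose $p$ to maximize $Y_p$, so that $Y_p>0$. We will use (8a) for $j\le p$ and (8b) for $j>p$.

Consider first the terms in $\eta$. With $U_{i0}=W_{i,m+1}=0$, summation by parts gives, for every $i$,

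$$\sum_{j\le p}U_{ij}\eta_j=\sum_{j\le p}(U_{ij}-U_{i,j-1})(Y_p-Y_{j-1})\ge U_{i1}Y_p>0, \tag{9a}$$
$$-\sum_{j>p}W_{ij}\eta_j=\sum_{j>p}(W_{ij}-W_{i,j+1})(Y_p-Y_j)\ge0. \tag{9b}$$

Next consider the terms in $\theta$. Define
$$\Theta_0=0,\qquad \Theta_i=\sum_{k\le i}u_{kp}\theta_k,\qquad e_{kj}=\frac{u_{kj}}{u_{kp}}>0,$$
and choose $i_0\in\{0,\dots,n\}$ to maximize $\Theta_{i_0}$. The quotient in Condition 2 equals $u_{i+1,j}/u_{ij}$. Hence $e_{kj}$ is nonincreasing in $k$ for $j\le p$, and nondecreasing in $k$ for $j>p$. With $e_{0j}=e_{n+1,j}=0$, a second summation by parts gives

$$\sum_{k>i_0}u_{kj}\theta_k=\sum_{k=i_0+1}^n(e_{kj}-e_{k+1,j})(\Theta_k-\Theta_{i_0})\le0,\qquad j\le p, \tag{10a}$$
$$\sum_{k\le i_0}u_{kj}\theta_k=\sum_{k=1}^{i_0}(e_{kj}-e_{k-1,j})(\Theta_{i_0}-\Theta_{k-1})\ge0,\qquad j>p. \tag{10b}$$

Now add (8a) over $j\le p$ and (8b) over $j>p$, at $i=i_0$. By (9) and (10), we obtain $\sum_j\xi_{i_0j}>0$. This contradicts the hypothesis, or $\xi_{0j}=0$ if $i_0=0$.

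The last statement follows by applying the result to both $(\xi,\eta,\theta)$ and its negative. □

## 3 Regularity Analysis

### 3.1 Nonsingularity and Uniqueness

**Theorem 3.1.** *Under Assumptions 1.1 and 1.3, every steady state of (1) is regular.*

*Proof.* Let $(\delta x,\delta y,\delta T)$ be a null vector of the Jacobian, and put
$$\xi_{ij}=V_i\,\delta y_{ij},\qquad \eta_j=D\,\delta y_{Nj},\qquad \theta_i=\delta T_i,\qquad w_{ij}=h_{ij}(T_i)v_{ij},$$
with $\xi_{0j}=0$. Linearizing (1b) gives
$$L_i\,\delta x_{ij}=A_{ij}(\xi_{ij}-w_{ij}\theta_i).$$
Therefore the linearization of (3) for $i=0,\dots,n$ is exactly (7). By Lemma 2.1, $\sum_j\xi_{ij}=0$ for all $i$, and $\sum_j\eta_j=0$. We first show that $\eta=0$.

In case (A), Lemma 2.2 shows that $w_{ij}>0$ for $i\le n$, and that
$$\frac{A_{i+1,j}w_{i+1,j}}{w_{ij}}=\frac{g_{i+1}(T_{i+1})}{g_i(T_i)}\cdot\frac{l_{i+1,j}}{v_{ij}}$$
is nondecreasing in $j$ for $i<n$. Hence $\eta=0$ by Proposition 2.3.

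In case (B), $w_{ij}\ge0$ and $\sum_jw_{ij}>0$ by Lemma 2.1. Summing (7) over $j$ gives
$$\theta_i=\frac{\sum_jA_{ij}\xi_{ij}}{\sum_jA_{ij}w_{ij}} .$$
Eliminate $\theta_i$ and $\xi_{im}=-\sum_{j<m}\xi_{ij}$. Denoting vectors of the first $m-1$ components by a hat, we obtain
$$\hat\xi_{i-1}=B_i\hat\xi_i+\gamma_{i-1}\hat\eta,\qquad B_i=\operatorname{diag}(A_{ij})_{j<m}+c_ia_i^T,$$
where
$$c_{ij}=\frac{A_{ij}w_{ij}}{\sum_kA_{ik}w_{ik}}\ge0,\qquad a_{ij}=A_{im}-A_{ij}\ge0 .$$
Thus $B_i$ has nonnegative entries, and
$$\det B_i=\Big(\prod_{j<m}A_{ij}\Big)\Big(1+\sum_{j<m}\frac{c_{ij}a_{ij}}{A_{ij}}\Big)>0 .$$
It follows that $\hat\xi_i=C_i\hat\eta$, with $C_n=\gamma_nI$ and $C_{i-1}=B_iC_i+\gamma_{i-1}I$. For matrices of order at most two, the class of entrywise nonnegative matrices with positive determinant is closed under products and under addition of positive multiples of $I$. Hence $\det C_0>0$, and $\hat\xi_0=0$ gives $\eta=0$.

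In both cases $\delta y_N=0$. Suppose that $\delta y_i=0$ for some $i$. Then (1b) gives $\delta x_{ij}=-x_{ij}h_{ij}\delta T_i$. These numbers sum to zero, while $\sum_jx_{ij}h_{ij}>0$. Hence $\delta T_i=0$ and $\delta x_i=0$. If $i>1$, the linearization of (3) now gives $\delta y_{i-1}=0$. By downward induction the null vector vanishes on all trays, including the dry ones. □

**Theorem 3.2.** *Under Assumptions 1.1–1.3, system (1) has exactly one steady state.*

*Proof.* For $t\in[0,1]$, replace $K_{ij}$ by

$$K_{ij}^{(t)}=(K_{ij})^t\,(K_{i1})^{1-t}. \tag{11}$$

Assumptions 1.1 and 1.3 are preserved. In case (A), the constants $b_j$ become $tb_j+(1-t)b_1$.

By Lemma 2.1, the vectors $x_i$ and $y_i$ of any steady state lie in the unit simplex. Also, $K_{im}\le K_{ij}^{(t)}\le K_{i1}$. Thus all equilibrium ratios on tray $i$ are below $1$ if $T_i<T_i^-$, and all are above $1$ if $T_i>T_i^+$. Either situation contradicts (1c), so $T_i\in[T_i^-,T_i^+]$.

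The steady states for all $t\in[0,1]$ therefore lie in one compact set, and each is regular by Theorem 3.1. By compactness and the implicit function theorem, their number is finite and locally constant in $t$. Hence it is constant.

At $t=0$, equations (1b)–(1c) and Lemma 2.1 require $K_{i1}(T_i)=1$. This equation has exactly one solution by Assumptions 1.1 and 1.2. Lemma 2.1 then gives exactly one pair $(x,y)$, and it satisfies (1c) because $x=y$. So the number of steady states is one. □

### 3.2 Comparison of Steady States and Heat Balances

With constant relative volatilities, Proposition 2.3 applies to finite differences as well.

**Theorem 3.3.** *Let Assumption 1.1 hold with $K_{ij}(T)=\alpha_{ij}k_i(T)$ and $z_{ij}=z_j>0$. Consider two steady states without dry trays, the second marked by a tilde. Let them have the same feeds and the same ratios $R_i/D$, while $D$, $L_i$ and $V_i$ may differ. If, for some weights $\lambda_j>0$,*

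$$\sum_j\lambda_jv_{ij}\le\sum_j\lambda_j\tilde v_{ij},\qquad i=1,\dots,N, \tag{12}$$

*then*
$$\sum_{j\le p}\lambda_jd_j\le\sum_{j\le p}\lambda_j\tilde d_j,\qquad p=1,\dots,m.$$
*If equality holds in (12) for every $i$, the two states coincide.*

*Proof.* The two states have the same $\gamma_i$ and $\varphi_{ij}$, and $n=N$. The number $\theta_i=1-A_{ij}/\tilde A_{ij}$ is less than $1$ and does not depend on $j$. Put
$$\xi_{ij}=\lambda_j(v_{ij}-\tilde v_{ij}),\qquad \eta_j=\lambda_j(d_j-\tilde d_j),\qquad w_{ij}=\lambda_jv_{ij}.$$
Then $\lambda_j(l_{ij}-\tilde l_{ij})=\tilde A_{ij}(\xi_{ij}-w_{ij}\theta_i)$. Subtracting the two versions of (3) therefore gives (7), with coefficients $\tilde A_{ij}$. By Lemma 2.2,
$$\frac{\tilde A_{i+1,j}w_{i+1,j}}{w_{ij}}=\frac1{1-\theta_{i+1}}\cdot\frac{l_{i+1,j}}{v_{ij}}$$
is nondecreasing in $j$. The first claim follows from Proposition 2.3.

In the case of equality, the same proposition gives $\eta=0$, so $\xi_N=0$. If $\xi_i=0$, then the weighted sum $\sum_j\xi_{i-1,j}=0$ and (7) give $\theta_i=0$, and then $\xi_{i-1}=0$. Thus all component flows agree. So do the total flows and compositions, and (1b) shows that the temperatures agree. □

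For example, take $\lambda_j=1$, all $R_i=0$, and tray $N$ as the condenser. A total condenser is represented by letting $\alpha_{Nj}$ be independent of $j$. Then raising the internal vapor flows at fixed distillate flow cannot lower the fraction of the $p$ lightest components in the distillate, for any $p$.

Now let the $\lambda_j$ be latent heats, and neglect sensible heat. Suppose that feed and reflux are saturated liquids, and that heat is exchanged only in the reboiler and the condenser. The heat balances then read

$$V_i\sum_j\lambda_jy_{ij}=Q,\qquad i=1,\dots,N, \tag{13}$$

where $Q$ is the reboiler duty. The flows $L_i$ and $V_i$ are now unknowns.

**Corollary 3.4.** *Let the mixture and feeds be as in Theorem 3.3, and let the ratios $R_i/D$ be given. For given $Q$, system (1), (2), (13) has at most one solution without dry trays. If $\lambda_1\le\dots\le\lambda_m$, the same holds with $D$ given in place of $Q$.*

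*Proof.* The first claim is the equality case of Theorem 3.3. For the second, suppose that two solutions have $Q<\tilde Q$. Theorem 3.3 gives $Y_p=\sum_{j\le p}\lambda_j(d_j-\tilde d_j)\le0$ for all $p$, and $Y_m=(Q-\tilde Q)/\gamma_N<0$. Hence
$$D-\tilde D=\sum_{p<m}\Big(\frac1{\lambda_p}-\frac1{\lambda_{p+1}}\Big)Y_p+\frac{Y_m}{\lambda_m}<0 .$$
Equal distillate flows therefore imply equal duties, and the first claim applies. □

### 3.3 Constraint Qualification for Tray Optimization

We return to prescribed flows. Let all flows be smooth functions of design variables $q$ in an open set $\Omega$. Suppose that throughout $\Omega$ they satisfy (2), with $D,L_1,V_1,\dots,V_N>0$ and $F_i,R_i\ge0$. With smooth $f$ and $P_j$, the constant molar overflow version of the MPCC in [17, Section 4.2] is

$$\begin{aligned}\min\quad&f(x,y,T,q)\\ \text{s.t.}\quad&\text{(1) with }K_{ij}=\beta_iP_j(T_i)/\bar P_i,\qquad \beta_i=1-s_i^l+s_i^v,\\ &0\le L_i(q)\perp s_i^l\ge0,\qquad 0\le V_i(q)\perp s_i^v\ge0,\qquad i=1,\dots,N.\end{aligned} \tag{14}$$

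As in [17], other inequalities are taken to be included in $f$ as barrier terms. Feasible points are understood to have $q\in\Omega$, $T_i\in I_i$ and $\beta_i>0$.

**Theorem 3.5.** *Let the functions $P_j/\bar P_i$ and the feeds satisfy Assumptions 1.1 and 1.3. Then MPCC-LICQ holds at a feasible point of (14) if and only if the gradients $\nabla L_i(q)$ of the dry trays are linearly independent.*

*Proof.* Multiplication by the positive numbers $\beta_i$ preserves Assumptions 1.1 and 1.3. By Theorem 3.1, the Jacobian of (1) with respect to $(x,y,T)$ is nonsingular.

Consider a vanishing linear combination of the active constraint gradients. Only (1) involves $(x,y,T)$, so its coefficients are zero. The gradients of the vanishing slacks are distinct unit vectors, and the functions $L_i$ do not depend on the slacks. Hence the coefficients of the slacks are zero as well. Since $V_i>0$, what remains is a combination of the gradients $\nabla L_i(q)$ with $L_i(q)=0$. This proves sufficiency. Necessity is immediate, because these gradients are among those in the definition of MPCC-LICQ. □

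In the distributed stream model [9, 17], the design variables are $q=(r,N_f,N_t)$, with reflux ratio $r>0$. A saturated liquid feed $F>D$ and the reflux $rD$ are divided among the trays $i=2,\dots,N$, with
$$F_i\propto e^{-(i-N_f)^2/\sigma_f},\qquad R_i\propto e^{-(i-N_t)^2/\sigma_t},\qquad \sigma_f,\sigma_t>0 .$$
Constant molar overflow gives

$$V_i=(1+r)D,\qquad L_1=F-D,\qquad L_i=\sum_{k\ge i}(F_k+R_k)\quad(i\ge2). \tag{15}$$

**Corollary 3.6.** *Let Assumptions 1.1–1.3 hold, and let the flows be given by (15). Then the feasible set of (14) is the graph of a smooth function on $\Omega$, and MPCC-LICQ holds at all of its points. For either method in Theorem 1.5, every limit of KKT points with $q\in\Omega$ and $T_i\in I_i$ is strongly stationary.*

*Proof.* All flows in (15) are positive. Hence all slacks vanish at feasible points, and no pair is biactive. Theorems 3.1 and 3.2, with the implicit function theorem, give the smooth graph. Theorem 3.5 gives MPCC-LICQ. The limits in question are feasible, and Theorem 1.5 shows that they are C-stationary. Without biactive pairs, this is the same as strong stationarity. □

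The case studies in [17] are a binary and a ternary separation, so their ideal, constant molar overflow versions fall under case (B). The models actually solved in [17] also contain heat balances, and Corollary 3.6 does not cover those.

## 4 Examples with Multiple Steady States

Case (A) restricts both the feeds and the temperature dependence of $K_{ij}$. We show that, once $m=4$, neither restriction can be removed from Theorem 3.2.

**Proposition 4.1.** *For each of the following two descriptions, there is a column with $N=m=4$ that satisfies Assumptions 1.1 and 1.2, has no dry trays, and has at least two steady states.*

1. *$K_{ij}(T)=\alpha_{ij}e^T$, and there are two feeds with different compositions.*
2. *There is a single feed containing all components, and the $K_{ij}$ are smooth.*

*Proof.* Take $I_i=\mathbb R$ and $R_i=0$, so that $\gamma_i=1$. For given $T$, let $v(T)$ be the solution from Lemma 2.1, and define
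$$\Psi_i(T)=\sum_jv_{ij}(T)-V_i .$$
Since all $L_i>0$, equations (3) and (4) show that the zeros of $\Psi$ correspond exactly to the steady states. By (8), the Jacobian of $\Psi$ is $M=\sum_jM^j$, where

$$M^j_{ik}=\frac{\Pi_{kj}w_{kj}}{\Pi_{ij}Z_{0j}}\times\begin{cases}Z_{ij},&i\ge k,\\ Z_{ij}-Z_{0j},&i<k,\end{cases}\qquad Z_{ij}=\sum_{k'=i}^4\Pi_{k'j}, \tag{16}$$

and $w_{ij}=h_{ij}v_{ij}$. In particular, $M$ depends only on $A$ and $w$.

*A degree criterion.* Along the homotopy (11), all zeros of $\Psi$ remain in $\prod_i[T_i^-,T_i^+]$. At $t=0$ there is exactly one zero. Neither fact used Assumption 1.3.

At this zero, $A_{ij}=A_i$ for all $j$. Summing (7) over $j$ gives $EM=\operatorname{diag}(\sum_jw_{ij})$, where
$$(E\xi)_i=\xi_i-(\xi_{i-1}-\xi_4)/A_i,\qquad \xi_0=0 .$$
This identity holds for all positive $A_i$ and $w_{ij}$, so $\det E$ never vanishes. Since $E\to I$ as all $A_i\to\infty$, we have $\det E>0$, and hence $\det M>0$. Thus the Brouwer degree [4] of $\Psi$ on a large box is $1$ for every $t$. It follows that a steady state with $\det M<0$ cannot be the only one.

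*Item 1.* For small $\tau>0$, prescribe the absorption factors and component feeds in Table 1. The flows in the last column solve (3).

| $j$ | $(A_{1j},A_{2j},A_{3j},A_{4j})$ | Feed | $(v_{1j},v_{2j},v_{3j},v_{4j})$ |
|---|---|---|---|
| 1 | $(\tau^2,\tau^4,\tau^4,\tau^4)$ | $\tau^{-3}$ on tray 1 | $\sim(\tau^{-3},\tau^{-3},\tau^{-3},\tau^{-3})$ |
| 2 | $(1/4,\ 20,\ 1/20,\ 1)$ | $27$ on tray 4 | $(4,\ 1/4,\ 25,\ 26)$ |
| 3 | $(1,\ 20,\ 1/20,\ 4)$ | $27$ on tray 1 | $(26,\ 5/4,\ 5,\ 1)$ |
| 4 | $(\tau^{-4},\tau^{-4},\tau^{-4},\tau^{-2})$ | $\tau^{-3}$ on tray 4 | $\sim(\tau,\tau,\tau,\tau^{-1})$ |

Table 1: Data for Proposition 4.1. The symbol $\sim$ means componentwise asymptotic equivalence as $\tau\to0$.

Define
$$V_i=\sum_jv_{ij},\qquad L_i=\sum_jA_{ij}v_{ij},\qquad D=V_4,\qquad \alpha_{ij}=\frac{L_i}{V_iA_{ij}} .$$
These data satisfy (2) and Assumptions 1.1 and 1.2. They have a steady state at $T=0$, where $w=v$.

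By (16), the first column of $M^1$ is $\tau^{-1}\big((1,1,1,1)^T+o(1)\big)$, and its other columns are $O(\tau)$. The last column of $M^4$ is $\tau^{-1}\big((0,0,0,1)^T+o(1)\big)$, and its other columns are $O(\tau)$. The matrices $M^2$ and $M^3$ do not depend on $\tau$. The second and third columns of $27(M^2+M^3)$ are
$$5\,(-4,\tfrac{11}{10},2,1)^T+25\,(-1,\tfrac54,5,1)^T=(-45,\tfrac{147}4,135,30)^T,$$
$$25\,(-4,-\tfrac14,2,1)^T+5\,(-1,-\tfrac1{10},5,1)^T=(-105,-\tfrac{27}4,75,30)^T .$$
Therefore
$$\lim_{\tau\to0}\tau^2\det M=\frac1{27^2}\det\begin{bmatrix}1&-45&-105\\1&147/4&-27/4\\1&135&75\end{bmatrix}=-\frac{110}{27}<0 .$$
For small $\tau$, the degree criterion gives a second steady state.

*Item 2.* Fix such a $\tau$ and keep the matrix $w$. Increase $A_{23}$ and $A_{33}$ slightly, so that $A_{ij}$ is strictly increasing in $j$ and $\det M$ remains negative. Replace the two feeds by one feed containing all components. Let $v'_{ij}>0$ be the resulting solution of (3), and define $V_i$, $L_i$, $D$ and $\alpha_{ij}$ from $v'$ as before. Set
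$$K_{ij}(T)=\alpha_{ij}\exp\Big(T+\kappa\Big(\frac{w_{ij}}{v'_{ij}}-1\Big)\tanh\frac T\kappa\Big).$$
These functions have positive logarithmic derivatives. For small $\kappa>0$, they satisfy Assumptions 1.1 and 1.2. At the steady state $T=0$, we have $h_{ij}v'_{ij}=w_{ij}$, so again $\det M<0$. □

These examples use artificial flows and equilibrium ratios that change from tray to tray. They do not decide the case of several feed compositions with the same constant relative volatilities on every tray.

## 5 Conclusions

We have studied ideal columns with constant molar overflow, no side draws, and a fixed order of volatility over the boiling range. With one feed composition and constant relative volatilities or Clausius–Clapeyron vapor pressures, the steady state is unique and regular for any numbers of components and trays. For up to three components, the restrictions on the feeds and on the form of the vapor pressures are unnecessary (Theorems 3.1 and 3.2). With four components, uniqueness can fail when either is removed (Proposition 4.1).

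For these columns, the constraint qualification assumed in [17] can be checked from the flows alone. With Gaussian stream distributions it holds at every feasible point, and the limits of the two smoothing methods within the model's domain are strongly stationary (Theorem 3.5 and Corollary 3.6).

Heat balances are covered only in the latent heat form (13), with constant relative volatilities, one feed composition and no dry trays. General enthalpy models, side draws, and dynamic stability of the steady state are not treated here and remain for future work.

## References

1. Bekiaris, N., Meski, G.A., Radu, C.M., Morari, M. Multiple steady states in homogeneous azeotropic distillation. *Ind. Eng. Chem. Res.*, 32: 2023-2038 (1993)

2. Biegler, L.T. *Nonlinear Programming: Concepts, Algorithms and Applications to Chemical Processes*. SIAM, Philadelphia (2010)

3. Cavalcanti, S.M., Barton, P.I. Multiple steady states and nonsmooth bifurcations in dry and vaporless distillation columns. *Ind. Eng. Chem. Res.*, 59: 18000-18018 (2020)

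4. Deimling, K. *Nonlinear Functional Analysis*. Springer, Berlin (1985)

5. Doherty, M.F., Perkins, J.D. On the dynamics of distillation processes IV. Uniqueness and stability of the steady state in homogeneous continuous distillations. *Chem. Eng. Sci.*, 37: 381-392 (1982)

6. Holland, C.D. *Fundamentals of Multicomponent Distillation*. McGraw-Hill, New York (1981)

7. Jacobsen, E.W., Skogestad, S. Multiple steady states in ideal two-product distillation. *AIChE Journal*, 37: 499-511 (1991)

8. Karlin, S. *Total Positivity*, vol. 1. Stanford University Press, Stanford (1968)

9. Lang, Y-D, Biegler, L.T. A distributed stream method for tray optimization. *AIChE Journal*, 48: 582-595 (2002)

10. Lucia, A. Uniqueness of solutions to single-stage isobaric flash processes involving homogeneous mixtures. *AIChE Journal*, 32: 1761-1770 (1986)

11. Raghunathan, A., Biegler, L.T. Mathematical programs with equilibrium constraints (MPECs) in process engineering. *Comp. and Chem. Eng.*, 27: 1381-1392 (2003)

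12. Rosenbrock, H.H. A Lyapunov function with applications to some nonlinear physical systems. *Automatica*, 1: 31-53 (1963)

13. Scheel, H., Scholtes, S. Mathematical programs with complementarity constraints: Stationarity, optimality, and sensitivity. *Math. Operations Research*, 25: 1-22 (2000)

14. Scholtes, S., Stöhr, M. How stringent is the linear independence assumption for mathematical programs with complementarity constraints? *Math. Operations Research*, 26: 851-863 (2001)

15. Sridhar, L.N., Lucia, A. Analysis and algorithms for multistage separation processes. *Ind. Eng. Chem. Res.*, 28: 793-803 (1989)

16. Sridhar, L.N., Lucia, A. Analysis of multicomponent, multistage separation processes: Fixed temperature and pressure profiles. *Ind. Eng. Chem. Res.*, 29: 1668-1675 (1990)

17. Wang, K.X., Biegler, L.T. MPCC strategies for nonsmooth nonlinear programs. Preprint, March 25 (2022)
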